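\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F_\mu}
\newcommand{\Search}{\mathrm{Search}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A smoothing ravine method with subpolynomial complexity for definable conic-constrained difference-of-convex problems}
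\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feasible methods for minimizing a difference-of-convex function under a nonlinear conic constraint. The smoothing moving balls approximation method of Xu, Pong and Sze reaches an $(\epsilon,\epsilon,\epsilon^{3/2})$-Karush--Kuhn--Tucker (KKT) point in $O(\epsilon^{-3})$ iterations and an $(\epsilon,\epsilon^2,\epsilon^2)$-KKT point in $O(\epsilon^{-4})$ iterations. We reduce both bounds to $O(\epsilon^{-\delta})$, for every $\delta>0$, when the data are definable in an o-minimal structure. This covers nonlinear and semidefinite programs with semialgebraic or real-analytic data. Our method is deterministic, treats the data as black boxes and needs no problem constants. The bound counts all evaluations and arithmetic operations, and assumes no convexity, growth condition or nondegeneracy. The method works recursively in the dimension, and follows curves of partially stationary points of a smoothed merit function by polynomial extrapolation. When it is run alongside the method of Xu, Pong and Sze, their bound is retained for nondefinable data. Our result is asymptotic in the accuracy: its constants depend on the instance and grow rapidly with the dimension.
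\end{abstract}

\noindent\textbf{Key words.} Conic constraints, difference-of-convex optimization, smoothing, complexity, o-minimal structures

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C60, 65Y20, 03C64

\section{Introduction}

Constraints that ask a nonlinear map to take its values in a convex cone arise in control, finance and structural design; see \cite{YY} for a survey of the semidefinite case. We study the difference-of-convex (DC) model
\begin{equation}\label{P}
\min_{x\in\mathbb X}\ \psi(x):=f(x)+P_1(x)-P_2(x)\qquad\text{s.t.}\quad G(x)\in\K,
\end{equation}
where $G$ maps the Euclidean space $\mathbb X$ into the Euclidean space $\mathbb Y$. Our standing hypotheses are those of Xu, Pong and Sze \cite{XPS}.

\begin{assumption}\label{a:gen}
The data of \eqref{P} have the following properties.
\begin{enumerate}
\item The cone $\K\subseteq\mathbb Y$ is closed, convex and pointed, and $\operatorname{int}\K\ne\emptyset$.
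\item Both $f$ and $G$ have Lipschitz continuous derivatives.
\item Both $P_1$ and $P_2$ are convex and real-valued.
\item A point $x^0$ with $G(x^0)\in\operatorname{int}\K$ is given, and $\Omega_0:=\{x:\psi(x)\le\psi(x^0),\ G(x)\in\K\}$ is bounded.
\item Robinson's condition $0\in\operatorname{int}(G(x)+DG(x)\mathbb X-\K)$ holds at each $x\in\Omega_0$.
\end{enumerate}
\end{assumption}

We ask how much work a feasible method needs to reach an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point if it sees the data only through evaluations. The three tolerances measure stationarity, complementarity, and the distance to the point at which $\partial P_2$ is taken; see Definition~\ref{d:kkt}.

For $\K=\R^m_-$, feasible methods include the moving balls approximation (MBA) method \cite{AST} and the level constrained methods of \cite{BDL}, whose subproblems have $m$ constraints. For more general cones, Xu, Pong and Sze \cite{XPS} expressed the constraint as one inequality involving a support function, and smoothed that function. Their method, called sMBA, has subproblems with a single ball constraint. For each $r\in(0,1)$ it finds an $(\epsilon_1,\epsilon_2,\epsilon_1\sqrt{\epsilon_2})$-KKT point in
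\begin{equation}\label{old}
O\bigl(\max\{\epsilon_1^{-2/(1-r)},\ \epsilon_2^{-1/r}\}\bigr)
\end{equation}
iterations \cite[Theorem 3.8 and Corollary 3.10]{XPS}. The best choice of $r$ gives $O(\epsilon^{-3})$ when $\epsilon_1=\epsilon_2=\epsilon$.

The order $\epsilon^{-3}$ was later obtained for convex composite constraints in \cite{XPZ,ZL}. Smaller exponents are known for related models. Up to logarithms, the order is $\epsilon^{-5/2}$ for convex constraints \cite{LMX}, and $\epsilon^{-2}$ under piecewise linearity and nondegeneracy assumptions \cite{ZL}. For equality constraints, the method of \cite{ZLLX} takes $\widetilde O(\epsilon^{-2})$ evaluations and $\widetilde O(\epsilon^{-5/2})$ arithmetic operations. Smoothness alone leaves limited room for improvement. The exponent $5/2$ is optimal for game stationarity in nonconvex-concave minimax problems of unrestricted dimension \cite{PZL,ZXS}. Even on a square in the plane, a deterministic method needs $\Omega(\epsilon^{-1/2})$ evaluations in the worst case \cite{Vav}.

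The data met in applications have more structure: they are usually \emph{definable in an o-minimal structure} (section~\ref{s:def}). This is true of all the cones, smoothing functions and test problems displayed in \cite{XPS}. Definability is commonly used through the Kurdyka--{\L}ojasiewicz (KL) inequality or through stratifications. It yields convergence of the whole sequence for MBA \cite{BP} and for variable smoothing \cite{Tao}, as well as rates for semialgebraic data \cite{BP,CS}. These rates still give a fixed positive power of $1/\epsilon$, unless one assumes more, such as a KL exponent of at most $1/2$. Is such a power necessary for definable data?

We show that it is not. For every $\delta>0$, an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point of a definable instance of \eqref{P} can be found in
\begin{equation}\label{new}
O\bigl(\min\{\epsilon_1,\epsilon_2,\epsilon_3\}^{-\delta}\bigr)
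\end{equation}
evaluations and arithmetic operations (Theorem~\ref{t:main} and Corollary~\ref{c:eps}). A single feasible method attains \eqref{new} for all $\delta$ on definable instances, and \eqref{old} on all instances covered by \cite{XPS} (Corollary~\ref{c:all}). We do not improve \eqref{old} for nondefinable data. To our knowledge, no subpolynomial bound was known for black-box methods on general definable problems, even without constraints. Methods of real algebraic geometry \cite{BPR} address a different situation, since they need the defining polynomials as input.

The construction starts from the following observation. Fix the last coordinate and minimize a smoothed merit function locally in the other coordinates. After a small linear perturbation, the resulting point lies very near a curve, which one may picture as the floor of a ravine. We parametrize this curve by the value of the merit function. Definability bounds the number of its branches, and also their derivatives away from a few exceptional values. These bounds \emph{do not depend on the smoothing parameter}. A polynomial through a few accurate points of one branch therefore predicts that branch far ahead, however narrow the ravine is. Computing those points is a problem of the same kind in one dimension fewer.

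Several ingredients have earlier sources. The smoothing is that of \cite{XPS,BT}. Alternating descent to the floor of a ravine with extrapolation along it is the idea of Gelfand and Tsetlin \cite{GT}, and polynomial predictors are standard in continuation methods \cite{AG}. Recursion over slices by means of curves of critical points appears in Canny's roadmap algorithm \cite{Can}. Our basic step is that of coordinate search \cite{KLT}. That generic linear perturbations isolate critical points is known for semialgebraic problems \cite{DIL}. The estimates in section~\ref{s:def} use techniques of Yomdin \cite{YC} and of Pila and Wilkie \cite{PW}.

Section~\ref{s:pre} fixes notation and collects the tools we need. Section~\ref{s:alg} describes the method, and section~\ref{s:comp} proves the complexity bound. Section~\ref{s:end} discusses its limitations.

\section{Notation and preliminaries}\label{s:pre}

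\subsection{Notation}
We identify $\mathbb X$ with $\R^n$ through an orthonormal basis $e_1,\dots,e_n$. The closed ball with center $x$ and radius $t$ is $B(x,t)$, the boundary of a set $U$ is $\operatorname{bd}U$, and $[t]_+:=\max\{t,0\}$. Cubes are closed and have sides parallel to the axes. For $\gamma>0$, the Moreau envelope of $P_1$ is
\[
P_1^\gamma(x):=\min_{x'}\Bigl\{P_1(x')+\frac1{2\gamma}\|x'-x\|^2\Bigr\},
\]
and the minimizer is $\prox_{\gamma P_1}(x)$. The gradient $\nabla P_1^\gamma(x)=(x-\prox_{\gamma P_1}(x))/\gamma$ is $(1/\gamma)$-Lipschitz and belongs to $\partial P_1(\prox_{\gamma P_1}(x))$. For any $\zeta\in\partial P_1(x)$ one has the standard estimates
\begin{equation}\label{moreau}
\|\nabla P_1^\gamma(x)\|\le\|\zeta\|,\qquad P_1(x)-\tfrac\gamma2\|\zeta\|^2\le P_1^\gamma(x)\le P_1(x).
\end{equation}

\subsection{Smoothing of the conic constraint}
Let $\B$ be a compact base of the polar cone $\K^\circ$, that is, a compact convex set that generates $\K^\circ$ and does not contain $0$. Write $\sigma_\B(y):=\max_{u\in\B}\langle u,y\rangle$. Then $\K=\{\sigma_\B\le0\}$ and $\operatorname{int}\K=\{\sigma_\B<0\}$ \cite[Lemma 2.1]{XPS}. As in \cite{XPS}, we use a majorizing smoothing approximation of $\sigma_\B$.

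\begin{assumption}\label{a:sm}
We are given convex differentiable functions $h_\mu:\mathbb Y\to\R$, $\mu>0$. For some constants $\alpha_1\ge0$ and $\alpha_2,\alpha_3>0$, each $\nabla h_\mu$ is $(\alpha_1+\alpha_2/\mu)$-Lipschitz and $\sigma_\B\le h_\mu\le\sigma_\B+\alpha_3\mu$.
\end{assumption}

Set $g_\mu:=h_\mu\circ G$. The analysis of sMBA also requires, for some $\alpha_4>0$, that
\begin{equation}\label{desc}
h_{\mu'}\le h_\mu-\alpha_4(\mu-\mu')\qquad\text{whenever }0<\mu'<\mu.
\end{equation}
We need \eqref{desc} only where sMBA itself is used. The next lemma gathers facts from \cite{XPS}, and we include the short proofs.

\begin{lemma}\label{l:basic}
Let Assumptions~\ref{a:gen} and~\ref{a:sm} hold.
\begin{enumerate}
\item If $u=\nabla h_\mu(y)$, then $u\in\B$ and $-\langle u,y\rangle\le\alpha_3\mu-h_\mu(y)$.
\item There is $\eta>0$ with $\max\{\|DG(x)^*u\|,-\langle u,G(x)\rangle\}\ge\eta$ for all $(x,u)\in\Omega_0\times\B$.
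\end{enumerate}
\end{lemma}

\begin{proof}
For $y'\in\mathbb Y$ and $t>0$, convexity gives $h_\mu(y)+t\langle u,y'\rangle\le\sigma_\B(y)+t\sigma_\B(y')+\alpha_3\mu$. Letting $t\to\infty$ shows that $\langle u,\cdot\rangle\le\sigma_\B$, so $u\in\B$. Moreover, $-\langle u,y\rangle\le h_\mu(0)-h_\mu(y)\le\alpha_3\mu-h_\mu(y)$.

The maximum in (ii) is continuous and nonnegative on the compact set $\Omega_0\times\B$. If it vanished at $(x,u)$, the nonzero functional $\langle u,\cdot\rangle$ would be nonnegative on $G(x)+DG(x)\mathbb X-\K$. This is impossible, because that set is a neighborhood of $0$.
\end{proof}

\subsection{Optimality condition}
We measure accuracy as in \cite[Definition 2.8]{XPS}.

\begin{definition}\label{d:kkt}
A feasible point $x$ is an \emph{$(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point} of \eqref{P} if some feasible $z$ and some $v\in\K^\circ$ satisfy
\begin{gather*}
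\dist\bigl(0,\partial P_1(x)-\partial P_2(z)+\nabla f(x)+DG(x)^*v\bigr)\le\epsilon_1,\\
-\langle v,G(x)\rangle\le\epsilon_2,\qquad\|x-z\|\le\epsilon_3.
\end{gather*}
\end{definition}

\subsection{Properties of definable sets}\label{s:def}
An \emph{o-minimal structure} assigns to each $m$ a Boolean algebra of subsets of $\R^m$, called definable sets. It is required that semialgebraic sets be definable, that products and coordinate projections preserve definability, and that every definable subset of $\R$ be a finite union of points and intervals. A map is definable if its graph is. A family of sets $\{E_w\}$, indexed by a vector $w$ of real parameters, is definable if $\{(w,x):x\in E_w\}$ is; families of maps are treated through their graphs.

We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable sets and maps is definable.
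\item[(O2)] The members of a definable family have a uniformly bounded number of connected components.
\item[(O3)] Definable maps do not raise dimension. A definable subset of $\R^k$ of dimension less than $k$ has empty interior. A definable set with a finite-to-one definable map into $\R$ has dimension at most one.
\item[(O4)] For each $r$, a definable subset of $\R^l\times\R^m$ is a finite union of $C^r$ cells, and the nonempty fibers of such a cell over points of $\R^l$ are $C^r$ cells. A $C^r$ cell of dimension at most one in $\R\times\R^n$ either lies over a single point of $\R$ or is the graph of a $C^r$ map on an open interval.
\end{itemize}

\begin{assumption}\label{a:def}
There is an o-minimal structure in which $f,P_1,P_2,G$ are definable on every cube, and $(y,\mu)\mapsto h_\mu(y)$ is definable on $Q\times(0,1]$ for every cube $Q\subseteq\mathbb Y$.
\end{assumption}

\begin{remark}
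The structure $\R_{\rm an,exp}$ \cite{vdDM} contains the semialgebraic functions, the functions $\exp$ and $\log$, and all real-analytic functions restricted to cubes. In particular, it contains the smoothing functions $\mu\log\sum_i e^{y_i/\mu}$ and $\mu\log\sum_i e^{\lambda_i(y)/\mu}$ used in \cite{XPS} for the nonpositive orthant and the negative semidefinite cone. Our method does not need to know the structure.
\end{remark}

We now prove three lemmas on definable families. The first is a form of the box-counting estimates in \cite{YC}. A set \emph{cuts} a cube if the cube meets both the set and its complement.

\begin{lemma}\label{l:cut}
For each definable family $\{E_w\}$ of subsets of $\R^k$, $k\ge1$, there is a constant $C$ with the following property. Whenever a cube is divided into $N^k$ congruent subcubes, each $E_w$ cuts at most $CN^{k-1}$ of them.
\end{lemma}

\begin{proof}
For $k=1$, an interval cut by $E_w$ contains a point of $\operatorname{bd}E_w$. The number of these points is bounded by (O2), and each lies in at most two subintervals.

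Let $k\ge2$, and suppose that $E_w$ cuts the subcube $Q\times[t,t']$. If the slice $\{u:(u,t)\in E_w\}$ cuts $Q$, we use induction on $k$: there are at most $N\cdot CN^{k-2}$ subcubes of this kind. Otherwise $Q\times\{t\}$ lies in $E_w$ or in its complement. Then $[t,t']$ is cut by one of the sets
\[
\{\tau:Q\times\{\tau\}\subseteq E_w\},\qquad\{\tau:(Q\times\{\tau\})\cap E_w=\emptyset\}.
\]
These form definable families with parameters $(w,Q)$. By the case $k=1$, each of the $N^{k-1}$ cubes $Q$ accounts for a bounded number of such subcubes.
\end{proof}

The second lemma shows that a small grid always contains a perturbation that localizes the approximate zeros of a map.

\begin{lemma}\label{l:iso}
Let $k\ge1$, $R>0$, and let $\{H_w\}$ be a definable family of maps $[-R,R]^k\to\R^k$. Given $w$ and $\beta>0$, put
\begin{equation}\label{U}
U_i(a):=\{u_i:\ u\in[-R,R]^k,\ \|H_w(u)+a\|_\infty\le\beta\},\qquad a\in\R^k,\quad 1\le i\le k.
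\end{equation}
There is a constant $C$, depending only on the family, for which the following holds. Let $\varrho>0$, $\omega\in(0,1]$ and positive integers $M,N$ satisfy
\[
M>C,\qquad N\omega>C,\qquad 2N\beta\le\varrho.
\]
Then there is $a\in\varrho\{0,\dots,M\}^k$ such that, for each $i$, every point of $U_i(a)$ is within $\omega$ of $\operatorname{bd}U_i(a)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of all $a\in\R^k$ for which some $U_i(a)$ contains a closed interval of length $\omega$. Any grid point outside $E$ has the required property. Suppose that all grid points lie in $E$.

The sets $E$ form a definable family with parameters $(w,\beta,\omega)$. If $C$ is large enough, Lemma~\ref{l:cut} shows that one of the $M^k$ subcubes of $[0,M\varrho]^k$ is not cut by $E$. Its vertices lie in $E$, so it is contained in $E$. Divide it into $N^k$ small cubes of side $\varrho/N\ge2\beta$.

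The center $a$ of a small cube lies in $E$, so some $U_i(a)$ contains a point $c\in\omega\mathbb Z\cap[-R,R]$. By \eqref{U}, the small cube then meets
\[
E_{i,c}:=\{-H_w(u):u\in[-R,R]^k,\ u_i=c\}.
\]
This set has empty interior by (O3), so it cuts the small cube. Applying Lemma~\ref{l:cut} to the definable families $\{E_{i,c}\}$ gives $N^k\le k(2R/\omega+1)\,C'N^{k-1}$, where $C'$ depends only on $\{H_w\}$. This contradicts $N\omega>C$ once $C\ge k(2R+1)C'$.
\end{proof}

The third lemma bounds the derivatives of definable curves. The monotonicity argument is the usual one in smooth parametrization \cite{YC,PW}.

\begin{lemma}\label{l:curve}
Let $r\ge1$ and $R>0$, and let $\{E_w\}$ be a definable family of subsets of $\R\times[-R,R]^n$ of dimension at most one. There is a constant $C$ such that each $w$ admits a nonempty set $Z\subset\R$ with $|Z|\le C$ and the following property. Over each component $I$ of $\R\setminus Z$, the set $E_w$ is the union of the graphs of at most $C$ maps $\chi\in C^r(I;\R^n)$, and these satisfy
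\[
\|\chi^{(i)}(t)\|\le C\dist(t,Z)^{-i}\qquad(t\in I,\ 1\le i\le r).
\]
\end{lemma}

\begin{proof}
Apply (O4), with smoothness $r+1$, to $\{(w,t,x):(t,x)\in E_w\}$. Each $E_w$ becomes a union of boundedly many sets lying over single points $t$ and graphs of $C^{r+1}$ maps $\chi$ on open intervals. These maps and their derivatives are definable in $(w,t)$.

Let $Z$ consist of $0$, those single points, the finite endpoints of those intervals, and the boundary points of the zero sets of $\varphi^{(i)}$, where $1\le i\le r+1$ and $\varphi$ ranges over the coordinates of the maps $\chi$. By (O2), $|Z|$ is bounded independently of $w$.

On a component $I$ contained in the domain of $\varphi$, each $\varphi^{(i)}$ vanishes either identically or nowhere. Hence $|\varphi^{(i)}|$ is monotone on $I$ for $1\le i\le r$. Let $t\in I$ and $d=\dist(t,Z)$. On one of the intervals $[t-d/2,t]$ and $[t,t+d/2]$ we have $|\varphi^{(i)}|\ge|\varphi^{(i)}(t)|$. The mean value theorem gives
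\[
\frac d2\,|\varphi^{(i)}(t)|\le2\max_{|t'-t|\le d/2}|\varphi^{(i-1)}(t')|.
\]
Here $\dist(t',Z)\ge d/2$. Since $|\varphi|\le R$, the bound follows by induction on $i$.
\end{proof}

\section{A smoothing ravine method}

\subsection{Algorithm}\label{s:alg}
For $\mu\in(0,1]$ define the merit function and the admissible set
\begin{align*}
\Psi_\mu(x)&:=f(x)+P_1^{\mu^3}(x)-P_2(x)+\mu^{-3}[g_\mu(x)+2\mu]_+^2,\\
\F&:=\{x:g_\mu(x)\le0,\ \psi(x)\le\psi(x^0)\}\subseteq\Omega_0.
\end{align*}
The penalty in $\Psi_\mu$ already acts inside the feasible set, which keeps the iterates away from its boundary.

The method has one parameter, a positive integer $p$. It determines the interpolation orders
\[
r_n:=24p,\qquad r_{k-1}:=r_k(2r_k+11)\quad(k=n,\dots,2).
\]
The computation proceeds in stages $M=1,2,\dots$. Stage $M$ uses
\begin{equation}\label{par}
\theta:=2^{-M},\qquad\mu:=\theta^p,\qquad s_k:=\theta^{r_k/4},\qquad
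\A_k:=\Bigl\{s_k^3\sum_{i<k}m_ie_i:\ m_i\in\{0,\dots,M\}\Bigr\}
\end{equation}
for $1\le k\le n$. In particular $\A_1=\{0\}$, and
\begin{equation}\label{rel}
s_n=\mu^6,\qquad\theta^{r_k}=s_k^4,\qquad s_{k-1}=s_k^{2r_k+11}.
\end{equation}

\begin{algo}[sRM: a smoothing ravine method for \eqref{P}]\label{alg:main}\
\begin{description}
\item[Require.] The integer $p$, the point $x^0$ and the family $\{h_\mu\}$.
\item[Step 1.] Pick $\xi\in\partial P_2(x^0)$. For $\gamma=1,\frac12,\frac14,\dots$, compute $\bar x=\prox_{\gamma P_1}(x^0-\gamma(\nabla f(x^0)-\xi))$. If $\bar x=x^0$, report $x^0$ and stop. If $\psi(\bar x)<\psi(x^0)$ and $g_\gamma(\bar x)<0$, keep $\bar x$ and go to Step 2.
\item[Step 2.] For $M=1,2,\dots$, set the parameters \eqref{par}. If $\bar x\in\F$, compute
\[
z^M=\Search_n(\Psi_\mu,\bar x),\qquad x^M=\prox_{\mu^3P_1}(z^M),
\]
\[
v^M=2\mu^{-3}[g_\mu(z^M)+2\mu]_+\nabla h_\mu(G(z^M)),
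\]
and report $(x^M,z^M,v^M)$ provided that $x^M\in\F$.
\end{description}
\end{algo}

The routine $\Search_k(F,z)$ decreases $F$ by changing the first $k$ coordinates of $z$. We set $\Search_0(F,z):=z$. To \emph{improve $z$ over} a finite set $Y$ means to replace $z$ by a minimizer of $F$ on $\{z\}\cup(Y\cap\F)$.

\begin{algo}[$\Search_k(F,z)$ for $k\ge1$ and $z\in\F$]\label{alg:search}\
\begin{description}
\item[Step 1 (sampling).] For $j=1,\dots,M^k$:
\begin{itemize}
\item[(a)] If some $z'\in\{z\pm s_ke_i:i\le k\}\cap\F$ has $F(z')\le F(z)-2s_k^2$, replace $z$ by $z'$. Otherwise return $z$.
\item[(b)] For each $a\in\A_k$, compute the sample $y^{j,a}=\Search_{k-1}(F+\langle a,\cdot\rangle,z)$.
\item[(c)] Improve $z$ over $\{y^{j,a}:a\in\A_k\}$.
\end{itemize}
\item[Step 2 (extrapolation).] Consider each $a\in\A_k$ and each set $J\subseteq\{1,\dots,M^k\}$ of $r_k$ indices for which the values $F(y^{j,a})$, $j\in J$, are distinct. Form the polynomial $\pi:\R\to\R^n$ of degree less than $r_k$ with
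\[
\pi\bigl(F(y^{j,a})\bigr)=y^{j,a}\qquad(j\in J).
\]
Let $Y$ be the set of all points $\pi(F(z)-2^{-l})$, where $\pi$ is one of these polynomials and $l$ is an integer with $s_k^2\le2^{-l}\le1$. Improve $z$ over $Y$, and go to Step 1.
\end{description}
\end{algo}

One pass through Steps 1 and 2 of Algorithm~\ref{alg:search} is a \emph{round}. The successive values of $z$ are the \emph{iterates}. As in the linesearch of sMBA, a trial point may be infeasible, in which case it is rejected.

\begin{lemma}[Well-definedness]\label{l:wd}
Let Assumptions~\ref{a:gen} and~\ref{a:sm} hold.
\begin{enumerate}
\item Step 1 of Algorithm~\ref{alg:main} is finite. Either $x^0$ is reported and is a $(0,0,0)$-KKT point, or $\psi(\bar x)<\psi(x^0)$ and $\sigma_\B(G(\bar x))<0$.
\item Each call $\Search_k(F,z)$ is finite. Its iterates lie in $\F$, their last $n-k$ coordinates are constant, and $F$ does not increase along them.
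\end{enumerate}
\end{lemma}

\begin{proof}
If $\bar x=x^0$, then $\xi-\nabla f(x^0)\in\partial P_1(x^0)$, which is the KKT condition with $v=0$. In general, with $L_f$ a Lipschitz constant of $\nabla f$, the definition of $\bar x$ and the convexity of $P_2$ give
\[
\psi(\bar x)\le\psi(x^0)-\tfrac12(\gamma^{-1}-L_f)\|\bar x-x^0\|^2.
\]
As $\gamma\to0$, we have $\bar x\to x^0$ and $g_\gamma(\bar x)\to\sigma_\B(G(x^0))<0$. This proves (i).

The properties of the iterates in (ii) follow by induction on $k$, since a coordinate common to all samples is reproduced by every $\pi$. Each successful Step 1(a) lowers $F$ by at least $2s_k^2$, and $F$ is bounded below on the compact set $\Omega_0$. So the call is finite, again by induction.
\end{proof}

\subsection{Complexity analysis}\label{s:comp}
Throughout this subsection Assumptions~\ref{a:gen}, \ref{a:sm} and~\ref{a:def} are in force and Algorithm~\ref{alg:main} reaches Step 2, unless stated otherwise. Fix a cube $\D=[-R,R]^n$ containing $\Omega_0+B(0,1)$.

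The letter $C$ denotes constants that may change from line to line. They may depend on the data, on $\bar x$ and on $p$, hence on $r_1,\dots,r_n$. They never depend on the stage $M$ or on the particular call of Algorithm~\ref{alg:search}. The same applies to the threshold implicit in ``for large $M$''. We write $L:=\mu^{-5}$. By \eqref{par} and \eqref{rel}, for large $M$ and all $k$,
\begin{equation}\label{small}
L\le1/s_k,\qquad\|a\|\operatorname{diam}\D\le CMs_k^3\le s_k^2\quad(a\in\A_k).
\end{equation}

We begin with estimates that do not use definability.

\begin{lemma}\label{l:call}
For large $M$, every call $\Search_k(F,z^{\rm in})$ of stage $M$ with $k\ge1$ has the following properties.
\begin{enumerate}
\item On $\D$, both $F$ and $\nabla(F+P_2)$ are $L$-Lipschitz.
\item We have $F(z^{\rm in})-\inf_{\F}F\le C$. If $x\in\F$ and $F(x)\le F(z^{\rm in})$, then $B(x,\mu^2)\subseteq\F$.
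\item The returned point $z$ satisfies, for all $i\le k$ and all $\xi\in\partial P_2(z)$,
\[
|\langle\nabla(F+P_2)(z)-\xi,e_i\rangle|\le Ls_k,\qquad|F(z+s_ke_i)-F(z)|\le2Ls_k^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F=\Psi_\mu+\langle b,\cdot\rangle$, where $b$ is a sum of one element from each $\A_l$ with $l>k$. By \eqref{small}, $\|b\|\operatorname{diam}\D\le ns_n^2\le\mu$.

On $\D$, the functions $g_\mu$ and $\nabla g_\mu=DG^*\nabla h_\mu(G)$ are bounded by $C$, and $\nabla g_\mu$ is $(C/\mu)$-Lipschitz. This follows from Assumption~\ref{a:sm} and Lemma~\ref{l:basic}(i). Together with the properties of the Moreau envelope, it shows that both Lipschitz constants in (i) are at most $C\mu^{-4}\le L$.

For large $M$ we have $g_\mu(\bar x)\le\sigma_\B(G(\bar x))+\alpha_3\mu\le-2\mu$, so $\Psi_\mu(\bar x)\le\psi(\bar x)$. A point $x\in\F$ with $F(x)\le F(z^{\rm in})$ satisfies $\Psi_\mu(x)\le\Psi_\mu(z^{\rm in})+\mu$. Each recursive call starts at such a point. Descending through the recursion, we obtain $\Psi_\mu(x)\le\psi(\bar x)+n\mu$ for all such $x$, including $z^{\rm in}$. By \eqref{moreau}, $\Psi_\mu\ge\psi-C\mu^3\ge-C$ on $\D$, which gives the first claim of (ii). It also follows that
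\[
\psi(x)+\mu^{-3}[g_\mu(x)+2\mu]_+^2\le\psi(\bar x)+C\mu.
\]
Hence $g_\mu(x)\le-2\mu+C\mu^{3/2}\le-\mu$, and $\psi(x)\le\psi(x^0)-\mu$ because $\psi(\bar x)<\psi(x^0)$. Since $g_\mu$ and $\psi$ are $C$-Lipschitz on $\D$, we get $B(x,\mu^2)\subseteq\F$.

For (iii), write $s=s_k$ and $q=\nabla(F+P_2)(z)-\xi$. The points $z\pm se_i$ lie in $\F$ by (ii), and they were rejected in Step 1(a). By (i) and the convexity of $P_2$,
\[
-2s^2<F(z\pm se_i)-F(z)\le\pm sq_i+\tfrac12Ls^2.
\]
Thus $|q_i|\le(2+L/2)s\le Ls$. The same display then gives the second estimate.
\end{proof}

The next lemma locates the samples. The curves in it stay fixed during the whole call, and their complexity does not grow with $M$.

\begin{lemma}[Samples lie near fixed curves]\label{l:ravine}
Let $M$ be large, and consider a call $\Search_k(F,z^{\rm in})$ of stage $M$ with $k\ge1$. Write $s=s_k$, $r=r_k$ and $\omega=s^{2r+5}$. There are sets $\Gamma_a\subseteq\F$, $a\in\A_k$, and a nonempty set $Z\subset\R$ with $|Z|\le CM^{k-1}$, such that the following hold.
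\begin{enumerate}
\item Let $I$ be an interval at distance at least $d>0$ from $Z$. For each $a$, the set $\{x\in\Gamma_a:F(x)\in I\}$ is covered by at most $C$ \emph{branches}, that is, $C^r$ maps $\chi:I\to\Gamma_a$ with
\[
F(\chi(t))=t,\qquad\|\chi^{(i)}(t)\|\le Cd^{-i}\qquad(t\in I,\ 1\le i\le r).
\]
\item In every execution of Step 1(b) of this call, there is an $a\in\A_k$ such that $y^{j,a}$ is within $\sqrt n\,\omega$ of a point of $\Gamma_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\Psi_\mu+\langle b,\cdot\rangle$. The points of the call have the form $(u,\tau,\hat z)$, where $u\in\R^{k-1}$, $\tau\in\R$, and $\hat z$ consists of the last $n-k$ coordinates of $z^{\rm in}$.

If $k=1$, let $\Gamma_0$ be the set of all points $(\tau,\hat z)$ in $\F$. It contains every sample, so (ii) holds.

If $k\ge2$, put $s'=s_{k-1}$ and $\beta=2Ls'$. For $\tau\in[-R,R]$ define $H_\tau:[-R,R]^{k-1}\to\R^{k-1}$ by
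\[
H_\tau(u)_i:=\frac{F((u,\tau,\hat z)+s'e_i)-F(u,\tau,\hat z)}{s'}\qquad(i<k).
\]
Regard $\A_k$ as a subset of $\R^{k-1}$, and let $U_i(\tau,a)$ be the sets \eqref{U} for $H_\tau$. Define
\[
\Gamma_a:=\{(u,\tau,\hat z)\in\F:\ u_i\in\operatorname{bd}U_i(\tau,a)\text{ for all }i<k\}.
\]
A definable subset of $\R$ has finite boundary. Hence $\Gamma_a$ has finitely many points over each $\tau$, and it has dimension at most one by (O3).

To see that the constants below are uniform, treat $\mu,b,\hat z,s',\beta,\tau,a$ as independent real parameters, with $\mu,s'\in(0,1]$ and $(\tau,\hat z)\in[-R,R]^{n-k+1}$. For $x$ in a fixed cube, the minimum defining $P_1^{\mu^3}(x)$ is attained in a fixed larger cube, by \eqref{moreau}. So Assumption~\ref{a:def} and (O1) show that $\Psi_\mu(x)$ is definable in $(x,\mu)$ there. The sets $\F\subseteq\D$ also form a definable family. Consequently, for each $k$, the maps $H_\tau$ of all calls and all stages belong to one definable family. The same is true of the sets
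\[
E_a:=\{(F(x),x):x\in\Gamma_a\}\subseteq\R\times\D,
\]
which have dimension at most one.

Lemma~\ref{l:curve} assigns a set $Z_a$ to each $E_a$. With $Z:=\bigcup_{a\in\A_k}Z_a$, we obtain $|Z|\le C(M+1)^{k-1}$ and statement (i), for every $k\ge1$.

It remains to prove (ii) for $k\ge2$. In one execution of Step 1(b), all samples have the same $k$th coordinate $\tau$. Apply Lemma~\ref{l:iso} to $H_\tau$, with $\varrho=s^3$ and the integer $N=s^{-2r-6}$. Its hypotheses hold for large $M$, since \eqref{rel} and \eqref{small} give
\[
N\omega=1/s,\qquad2N\beta\le4s^{-2r-6}s^{-1}s^{2r+11}=4s^4\le\varrho.
\]
Let $a\in\A_k$ be the grid point it provides, and write $y^{j,a}=(u,\tau,\hat z)$. Lemma~\ref{l:call}(iii), applied to the call that returned $y^{j,a}$, gives $\|H_\tau(u)+a\|_\infty\le\beta$. Thus $u_i\in U_i(\tau,a)$ for each $i<k$, and there is $\hat u_i\in\operatorname{bd}U_i(\tau,a)$ with $|\hat u_i-u_i|\le\omega$. The point $(\hat u,\tau,\hat z)$ is within $\sqrt n\,\omega\le\mu^2$ of $y^{j,a}$. It lies in $\F$ by Lemma~\ref{l:call}(ii) for the same call, and therefore it lies in $\Gamma_a$.
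\end{proof}

We can now bound the number of rounds. The bound is close to $1/\theta$ at every level, although the step $s_k$ is a high power of $\theta$.

\begin{proposition}[Number of rounds]\label{p:rounds}
For large $M$, every call $\Search_k$ of stage $M$ with $k\ge1$ performs at most $CM^k2^M$ rounds.
\end{proposition}

\begin{proof}
We keep the notation of Lemma~\ref{l:ravine} and put $d(t):=\min\{1,\dist(t,Z)\}$. We first show that a completed round that starts at the value $t_0=F(z)$ lowers $F$ by at least
\begin{equation}\label{gain}
\max\{s^2,\ \theta d(t_0)\}.
\end{equation}

Write $d=d(t_0)$, and let $\bar t$ be the value of $F(z)$ at the end of Step 1. Step 1(a) gives $\bar t\le t_0-2s^2$. So there is nothing to prove unless
\begin{equation}\label{case}
\theta d>s^2\qquad\text{and}\qquad\bar t>t_0-\theta d,
\end{equation}
which we now assume. Let $I:=[t_0-5\theta d,\,t_0+5\theta d]$. For $\theta\le1/10$, this interval has length at most $1$ and is at distance at least $d/2$ from $Z$.

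\emph{The interpolation nodes are separated.} A recursive call does not increase $F+\langle a,\cdot\rangle$. By \eqref{small}, it increases $F$ by at most $s^2$. The preceding Step 1(a) lowers $F$ by at least $2s^2$, and after Step 1(c) we have $F(z)\le F(y^{j,a})$ for all $a$. Therefore, for every $a$ and all relevant $j$,
\begin{equation}\label{sep}
\bar t\le F(y^{j,a})\le t_0,\qquad F(y^{j+1,a})\le F(y^{j,a})-s^2.
\end{equation}

\emph{Some branch is sampled $r$ times.} For each $j\le M^k$, Lemma~\ref{l:ravine}(ii) provides $a_j\in\A_k$ and $\hat y^j\in\Gamma_{a_j}$ such that $y^j:=y^{j,a_j}$ satisfies $\|y^j-\hat y^j\|\le\sqrt n\,\omega$. Then
\[
|F(y^j)-F(\hat y^j)|\le L\sqrt n\,\omega\le s^2<\theta d,
\]
so both $F(y^j)$ and $F(\hat y^j)$ lie in $I$. Over $I$, the sets $\Gamma_a$ have at most $CM^{k-1}$ branches in total. For large $M$, the pigeonhole principle gives a set $J$ of $r$ indices, one $a\in\A_k$ and one branch $\chi$ of $\Gamma_a$ with
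\[
a_j=a,\qquad\hat y^j=\chi(F(\hat y^j))\qquad(j\in J).
\]
Since $\|\chi'\|\le C/d\le Cs^{-2}$ on $I$ and $L\le1/s$, we get
\begin{equation}\label{noise}
\|y^j-\chi(F(y^j))\|\le\sqrt n\,\omega\,(1+CL/d)\le C\omega s^{-3}\qquad(j\in J).
\end{equation}

\emph{The extrapolation is accurate.} By \eqref{sep}, Step 2 forms the polynomial $\pi$ for this $a$ and this $J$. Choose the integer $l$ with $2\theta d\le2^{-l}<4\theta d$, and set $t^*:=\bar t-2^{-l}$. By \eqref{case}, we have $s^2\le2^{-l}\le1$ and $t^*\in I$. In particular $\pi(t^*)\in Y$.

Let $\pi_0$ be the polynomial of degree less than $r$ that interpolates $\chi$ at the nodes $F(y^j)$, $j\in J$. The Lagrange remainder formula, applied to each coordinate, gives
\[
\|\pi_0(t^*)-\chi(t^*)\|\le Cd^{-r}(10\theta d)^r\le C\theta^r=Cs^4.
\]
The nodes are at least $s^2$ apart and within distance $1$ of $t^*$. So each Lagrange basis polynomial has absolute value at most $s^{-2(r-1)}$ at $t^*$, and \eqref{noise} gives
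\[
\|\pi(t^*)-\pi_0(t^*)\|\le r\,s^{-2(r-1)}\cdot C\omega s^{-3}\le Cs^4.
\]
Hence $\|\pi(t^*)-\chi(t^*)\|\le Cs^4\le\mu^2$. Now $\chi(t^*)\in\F$ and $F(\chi(t^*))=t^*\le F(z^{\rm in})$. Lemma~\ref{l:call} shows that $\pi(t^*)\in\F$ and
\[
F(\pi(t^*))\le t^*+CLs^4\le t_0-2\theta d+s^2\le t_0-\theta d.
\]
This proves \eqref{gain}.

\emph{Counting the rounds.} Let $\phi(t):=s^2+d(t)$, which is $1$-Lipschitz. By \eqref{gain}, the decrease in a completed round spans the interval $[t_0-\theta\phi(t_0)/2,\ t_0]$. On this interval $\phi\le2\phi(t_0)$, so the integral of $1/\phi$ over it is at least $\theta/4$. The intervals of different rounds have disjoint interiors. By Lemma~\ref{l:call}(ii), they lie in one interval $I_0$ of length at most $C$. Finally,
\[
\int_{I_0}\frac{dt}{\phi(t)}\le C+2|Z|\int_0^1\frac{dt}{s^2+t}=C+2|Z|\log(1+s^{-2})\le CM^k.
\]
So at most $CM^k/\theta$ rounds are completed, and only the last round is not completed.
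\end{proof}

An \emph{operation} is an arithmetic operation or a comparison of real numbers, one evaluation of $f$, $P_1$, $P_2$, $G$ or $h_\mu$, one evaluation of a derivative or subgradient of these, or one evaluation of $\prox_{\gamma P_1}$.

\begin{theorem}[Complexity bound in the definable setting]\label{t:main}
Let Assumptions~\ref{a:gen}, \ref{a:sm} and~\ref{a:def} hold for \eqref{P}, and run Algorithm~\ref{alg:main} with any positive integer $p$. Then all iterates are feasible. Unless the algorithm stops in Step 1 at an exact KKT point, there are constants $C$ and $M_0$ such that the following hold for every $M\ge M_0$.
\begin{enumerate}
\item Stage $M$ reports a triple with $x^M,z^M\in\Omega_0$ and $v^M\in\K^\circ$. For every $\xi\in\partial P_2(z^M)$,
\begin{gather*}
\dist\bigl(0,\partial P_1(x^M)-\xi+\nabla f(x^M)+DG(x^M)^*v^M\bigr)\le C2^{-pM},\\
-\langle v^M,G(x^M)\rangle\le C2^{-pM},\qquad\|x^M-z^M\|\le C2^{-3pM}.
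\end{gather*}
\item The number of operations up to the end of stage $M$ is at most $M^C2^{nM}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility follows from Lemma~\ref{l:wd}. Let $M$ be large, so that $\bar x\in\F$. Drop the superscript $M$, recall that $\mu=2^{-pM}$, and put
\[
\zeta:=\mu^{-3}(z-x)\in\partial P_1(x),\qquad u:=\nabla h_\mu(G(z))\in\B,\qquad\lambda:=2\mu^{-3}[g_\mu(z)+2\mu]_+.
\]
Then $v=\lambda u\in\K^\circ$. By \eqref{moreau}, $\|\zeta\|\le C$, so $\|x-z\|\le C\mu^3\le\mu^2$. Lemma~\ref{l:call}(ii) gives $x\in\F$, and the triple is reported. Since $Ls_n=\mu$, Lemma~\ref{l:call}(iii) with $k=n$ yields
\begin{equation}\label{stat}
\|\nabla f(z)+\zeta-\xi+\lambda DG(z)^*u\|\le\sqrt n\,\mu\qquad\text{for all }\xi\in\partial P_2(z).
\end{equation}

If $\lambda>0$, then $g_\mu(z)>-2\mu$, and Lemma~\ref{l:basic}(i) gives $-\langle u,G(z)\rangle\le(\alpha_3+2)\mu<\eta$. Thus $\|DG(z)^*u\|\ge\eta$ by Lemma~\ref{l:basic}(ii). The vectors $\nabla f(z)$, $\zeta$ and $\xi$ are bounded by $C$, so \eqref{stat} forces $\lambda\le C$. Whether or not $\lambda$ vanishes, we therefore have
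\[
\|v\|\le C,\qquad-\langle v,G(z)\rangle\le C\mu.
\]
Replacing $z$ by $x$ in $\nabla f(z)$, $DG(z)^*v$ and $\langle v,G(z)\rangle$ changes each by at most $C\mu^3$. This proves (i).

Let $T_k$ be the largest number of operations in a call $\Search_k$ of stage $M$, so that $T_0\le C$. A round at level $k$ makes at most $M^k(M+1)^{k-1}$ recursive calls. It also examines at most $2kM^k$ points in Step 1(a), and at most $(M+1)^{k-1}M^{kr_k}(Mr_k/2+1)$ points in Step 2. Each point is formed, tested and evaluated in at most $C$ operations. Proposition~\ref{p:rounds} now gives
\[
T_k\le M^C2^M(1+T_{k-1})\qquad(1\le k\le n),
\]
and hence $T_n\le M^C2^{nM}$. The finitely many stages for which $M$ is not large take finitely many operations, by Lemma~\ref{l:wd}. Summing over the stages and enlarging $C$ proves (ii).
\end{proof}

The factor $2^{nM}$ in the cost does not depend on $p$, while the accuracy $2^{-pM}$ does. This gives the announced bound.

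\begin{corollary}\label{c:eps}
Let Assumptions~\ref{a:gen}, \ref{a:sm} and~\ref{a:def} hold, let $\delta>0$, and choose $p>n/\delta$. For all $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1)$, Algorithm~\ref{alg:main} reports an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point of \eqref{P} within $O(\epsilon^{-\delta})$ operations, where $\epsilon:=\min\{\epsilon_1,\epsilon_2,\epsilon_3\}$.
\end{corollary}

\begin{proof}
This is clear if the algorithm stops in Step 1. Otherwise, apply Theorem~\ref{t:main} to the first $M\ge M_0$ with $C2^{-pM}\le\epsilon$. Then $2^M=O(\epsilon^{-1/p})$, so $M^C2^{nM}=O(\epsilon^{-n/p}\log^C(2/\epsilon))=O(\epsilon^{-\delta})$.
\end{proof}

By time sharing, one need not choose $p$ or know whether the data are definable.

\begin{corollary}\label{c:all}
Suppose only the hypotheses of \cite{XPS}, namely Assumptions~\ref{a:gen} and~\ref{a:sm} and condition \eqref{desc}, and fix $r\in(0,1)$. There is a deterministic feasible method with both of the following properties, where an iteration of sMBA counts as one operation.
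\begin{enumerate}
\item It produces an $(\epsilon_1,\epsilon_2,\epsilon_1\sqrt{\epsilon_2})$-KKT point within the number of operations \eqref{old}.
\item If Assumption~\ref{a:def} holds, it produces an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point within the number of operations \eqref{new}, simultaneously for all $\delta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let process $0$ be sMBA with $\mu_k=\mu_0(k+1)^{-r}$. For $p\ge1$, let process $p$ be Algorithm~\ref{alg:main} with parameter $p$. At time $t=1,2,\dots$, perform the next operation of process $p$, where $2^p$ is the largest power of two dividing $t$. Process $p$ receives one of every $2^{p+1}$ time slots. Now (i) follows from \eqref{old}, which is \cite[Corollary 3.10]{XPS}, and (ii) follows from Corollary~\ref{c:eps} for any fixed $p>n/\delta$.
\end{proof}

\begin{remark}[Comparison with earlier bounds]\
\begin{enumerate}
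\item For the tolerances $(\epsilon,\epsilon,\epsilon^{3/2})$ and $(\epsilon,\epsilon^2,\epsilon^2)$, the bounds $O(\epsilon^{-3})$ and $O(\epsilon^{-4})$ of \cite{XPS} both become $\epsilon^{-o(1)}$ on definable instances. In addition, Theorem~\ref{t:main}(i) holds for \emph{every} subgradient of $P_2$ at $z^M$, whereas Definition~\ref{d:kkt} asks for only one.

\item Definability does not give such a bound for sMBA itself. Consider $\min\{x:-x\in\R_-\}$ with $\B=\{1\}$. Letting $\mu'\to0$ in \eqref{desc} gives $h_\mu\ge\sigma_\B+\alpha_4\mu$. The iterates of sMBA satisfy $g_{\mu_k}(x^k)<0$ \cite[Lemma 3.2]{XPS}, so $x^k>\alpha_4\mu_k$. A $(\frac12,\epsilon_2,\epsilon_3)$-KKT point has $v\ge\frac12$, and hence $x\le2\epsilon_2$. With $\mu_k=\mu_0(k+1)^{-r}$, sMBA thus needs $\Omega(\epsilon_2^{-1/r})$ iterations on this linear program.

\item KL analyses of MBA such as \cite{BP} count exactly solved subproblems with $m$ constraints, and their rates deteriorate as the KL exponent approaches one. The exponent in \eqref{new} is independent of the KL exponent, and the bound includes all inner work. When the KL exponent is at most $1/2$, those analyses give a logarithmic number of subproblems, which is smaller than our bound.
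\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:end}
We have shown that approximate KKT points of definable instances of \eqref{P} can be computed by a feasible black-box method in $\epsilon^{-o(1)}$ operations. We close with two comments on the scope of this result.

\medskip
\noindent\textbf{The constants.} The constants in \eqref{old} do not involve the dimension explicitly. Ours do, and they also involve the nonexplicit bounds in (O2) and (O4). This is why \eqref{new} is consistent with the lower bounds cited in the introduction, whose hard instances become more complicated as $\epsilon$ decreases. The order $r_1$ is doubly exponential in $n$, and the innermost search compares exact function values at a correspondingly fine scale. Theorem~\ref{t:main} therefore describes the dependence on the accuracy for a fixed problem. We do not claim that Algorithm~\ref{alg:main} is faster than sMBA at practical accuracies.

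\medskip
\noindent\textbf{Polylogarithmic complexity.} We keep the interpolation orders fixed as $M$ grows, because Lemma~\ref{l:curve} gives no control of its constant in terms of $r$. For semialgebraic data, the branches are algebraic, and one may hope to let the orders grow with $\log(1/\epsilon)$. The enumeration of subsets in Algorithm~\ref{alg:search} would then have to be replaced. We leave open whether a black-box method attains a polylogarithmic bound in that case.

\end{document}
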